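# PAC Learning Unions of Axis-aligned Rectangles with Respect to Product Distributions from Multiple-instance Examples Generated by Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for learning unions of $s$ axis-aligned rectangles in $\mathbf Q^d$ from multiple-instance examples with dependent instances. An example lists $n$ consecutive states of a stationary random walk for an unknown product distribution, with a single bit saying whether the walk met the target. At each step, every coordinate keeps its value with a fixed, known probability $\rho\in(0,1)$ and is otherwise redrawn. If $n\ge C\log(2ds/\epsilon)$, where $C$ depends only on $\rho$, the algorithm learns to predict this bit with error $\epsilon$ in time polynomial in $n,d,s$ and $1/\epsilon$. The same guarantee for independent instances ($\rho=0$) would yield a polynomial-time algorithm for learning DNF from uniform examples.

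We also treat the walk that redraws one random coordinate per step, when $n\ge Cd\log(2ds/\epsilon)$. There we learn unions of rectangles that each constrain at most $k$ coordinates, in time polynomial in $2^k$ and the other parameters, and DNF under the uniform distribution in polynomial time. The hypotheses need not be unions of rectangles.

**Keywords:** PAC learning, multiple-instance examples, unions of rectangles, DNF, random walks

## 1. Introduction

In the multiple-instance problem of Dietterich, Lathrop and Lozano-Pérez [7], a learner sees a *bag* of instances and is told only whether some instance belongs to the target. In their application, a bag consists of the shapes of a molecule, and the target is a rectangle describing the shapes that bind to a site.

Long and Tan [14] gave a polynomial-time algorithm for one rectangle when the instances are drawn independently from a product distribution. Auer, Long and Srinivasan [2] removed the product assumption. Blum and Kalai [5] extended the result to every class learnable from statistical queries.

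This work leaves out two features of the application. The shapes of one molecule resemble each other, so they are not independent. A molecule may also bind in several ways, which suggests a union of rectangles as the target. Each feature leads to the problem of learning DNF. With arbitrary dependence, learning even one rectangle is as hard as learning DNF [2]. With independent instances, learning unions is as hard as learning DNF from uniform examples (Theorem 3), which cannot be done efficiently with statistical queries [4].

In this paper, we show that a simple form of dependence makes unions learnable. We keep the unknown product distribution of [14], but let each instance inherit each coordinate from its predecessor with probability $\rho$, as it might if shapes were produced by a Markov chain sampler. For every fixed $\rho\in(0,1)$, and bags of at least logarithmic size, we learn unions of polynomially many rectangles in polynomial time. The rectangles may overlap and may constrain all $d$ coordinates.

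The algorithm models a p-concept: the probability $u_n(x)$ that a bag of size $n$ starting at $x$ is negative. This function vanishes on the target. Suppose a nonnegative model has nearly the right average on every rectangle, and also on the set where the model is small. Then that set nearly covers the target and rarely meets a negative bag, so it is a good hypothesis. The task is therefore to replace the exponentially many rectangles by a short list of tests.

Searches of this kind usually rely on evaluating the unknown function at two correlated points. A bag supplies only one bit. However, if we cut the bag after its $j$th instance, reversibility expresses the indicator of a negative bag as a product of two conditionally independent bits, with means $u_j$ and $u_{n-j}$.

These are still the wrong functions, since two evaluations of $u_n$ would require a bag of size $2n$. The main step of the proof extrapolates in the bag size. We continue the position of the cut to the complex values $n/2+iy$. There the two halves are complex conjugates, and their inner product is a squared norm. It follows that a test which is negligible at every real cut is negligible for $u_n$.

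Bshouty, Mossel, O'Donnell and Servedio [6] discovered that DNF can be learned from a uniform random walk. Roch [18] extended their result to unions of rectangles over an alphabet of constant size. Both results assume that the individual states are labelled. Our Theorem 2 shows that one bit for a whole trajectory suffices for DNF, provided that the trajectory is long enough to mix. The algorithms of Jackson [11] and of Atıcı and Servedio [1] use membership queries. For dependent bags, Sabato and Tishby [19] gave a reduction that needs an error-minimizing oracle for the base class. Goel and Klivans [9] gave efficient algorithms for other classes, under different rules for labelling bags.

Several of our tools are borrowed. Estimating a squared norm from two continuations of one point is as in Kushilevitz and Mansour [13]. Obtaining the two continuations by time reversal is the device known in physics as reflection positivity. The nested subspaces of Lemma 4 come from tensor-train decomposition [16], and Bakshi et al. [3, Appendix B] used them to preserve correlations with all matrix product states. Lemma 3 adapts the iteration of [20, 8], with a calibration test as in [10]. Covering the terms of a DNF with one-sided error appears in [12].

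Our results have limitations. The learner must know the order of the instances, and the polynomials have large degree. We do not know whether the lower bounds on $n$, or the dependence on $2^k$ in Theorem 2, can be removed. As in [14], accuracy is measured on bags.

## 2. Definitions and main results

Write $[d]=\{1,\dots,d\}$. A *rectangle* is a product of $d$ intervals, possibly unbounded. It *constrains* coordinate $i$ if its $i$th interval is not the whole line.

Let $D=D_1\times\cdots\times D_d$ be a distribution over $\mathbf Q^d$. A bag $(x_1,\dots,x_n)$ is generated by drawing $x_1$ from $D$, and obtaining $x_{j+1}$ from $x_j$ by redrawing the coordinates in a random set $U_j$ from their marginals. All sets and draws are independent.

- In the *$\rho$-persistent walk*, $U_j$ contains each coordinate independently with probability $\theta=1-\rho$.
- In the *single-site walk*, $U_j$ consists of one uniformly random coordinate.

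For $f:\mathbf Q^d\to\{0,1\}$, the label of the bag is $\mathrm{OR}_f=f(x_1)\vee\cdots\vee f(x_n)$. The learner receives independent labelled bags. It is told the type of walk and the numerical parameters, but not $D$ or the sets $U_j$.

For $0<\epsilon,\delta<1/2$, it *$(\epsilon,\delta)$-learns* $f$ if, with probability at least $1-\delta$, it outputs a program $h:\mathbf Q^d\to\{0,1\}$ such that $\Pr(\mathrm{OR}_h\ne\mathrm{OR}_f)\le\epsilon$ on a fresh bag. Our time bounds also cover the evaluation of $h$. We work on a unit-cost RAM with square roots and uniform random numbers.

**THEOREM 1** *For each $\rho\in(0,1)$ there are a constant $C$ and an algorithm with the following property. For every product distribution over $\mathbf Q^d$ and every $n\ge C\log(2ds/\epsilon)$, it $(\epsilon,\delta)$-learns every union of $s$ rectangles from $\rho$-persistent bags of size $n$, in time polynomial in $n,d,s,1/\epsilon$ and $\log(1/\delta)$.*

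**THEOREM 2** *There is an absolute constant $C$ such that the following hold for single-site bags of size $n\ge Cd\log(2ds/\epsilon)$.*

*(a) Under every product distribution, unions of $s$ rectangles that each constrain at most $k$ coordinates can be $(\epsilon,\delta)$-learned in time polynomial in $2^k,n,d,s,1/\epsilon$ and $\log(1/\delta)$.*

*(b) Under the uniform distribution on $\{0,1\}^d$, $s$-term DNF can be $(\epsilon,\delta)$-learned in time polynomial in $n,d,s,1/\epsilon$ and $\log(1/\delta)$.*

The next statement explains why Theorem 1 excludes $\rho=0$.

**THEOREM 3** *Suppose that, for $\rho=0$ and some polynomially bounded, efficiently computable bag size $n=n(d,s,1/\epsilon)$, unions of $s$ rectangles can be learned in polynomial time under product distributions. Then DNF can be learned in polynomial time from independent uniform examples.*

Section 3 reduces learning to an auditing problem, and Section 4 solves that problem. Theorem 1 follows from Lemmas 1, 3 and 6, and Theorem 2 from Lemmas 1, 3 and 7. Theorem 3 is proved in Section 5.

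## 3. Reducing to an auditing problem

### 3.1. Definitions

Let $Y=1-\mathrm{OR}_f$ indicate that the bag is negative. The error of $h$ on bags is at most

$$\mathrm{loss}(h)=\sum_{j=1}^n\Big(\Pr\big(f(x_j)=1,\ h(x_j)=0\big)+\mathbf E[Yh(x_j)]\Big).$$

In the *grid model*, $D$ is uniform on $[0,1]^d$. The learner chooses $b$, and each axis is divided into $b$ equal cells. For each bag, the learner sees the label, the sets $U_j$, and the *cell vector* in $[b]^d$ of each instance. We identify functions on $[b]^d$ with the corresponding step functions on $[0,1]^d$. Norms and inner products of functions are those of $L^2$ of the relevant probability space.

Let $P_S$ denote conditional expectation given the coordinates in $S$. The transition operator of either walk is $T=\mathbf E_U P_{U^c}$. It is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. Set

$$\psi=1-f,\qquad K\varphi=\psi\,T(\psi\varphi),\qquad u_j=K^{j-1}\psi .$$

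The operator $K$ is also self-adjoint with spectrum in $[0,1]$, and it preserves nonnegativity. The value $u_j(x)$ is the probability that a bag of size $j$ starting at $x$ is negative. In particular, $u_j$ is nonincreasing in $j$.

The triples $(x_j,U_j,x_{j+1})$ and $(x_{j+1},U_j,x_j)$ have the same law. Hence, given $x_j$, the walks read forward and backward from $x_j$, with their redrawn sets, are independent and follow the same transition rule.

### 3.2. Reduction

We first remove the unknown distribution.

**LEMMA 1** *To $(\epsilon,\delta)$-learn a union of rectangles, it suffices to achieve loss $\epsilon/100$ with probability $9/10$ in the grid model. The rectangles of the new target have the same probabilities as the old ones and constrain no additional coordinates. The resulting time is polynomial in the grid algorithm's time and in $b,n,d,1/\epsilon,\log(1/\delta)$.*

**Proof:** Let $F_i$ be the distribution function of $D_i$. One can draw from $D_i$ by choosing $z$ uniformly from $[0,1]$ and reporting the $v$ with $z\in(F_i(v-),F_i(v)]$. The observed walk is thus the image of a hidden walk on $[0,1]^d$. Up to null sets, the preimage of a rectangle is a rectangle with the stated properties.

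If the $F_i$ were known, we could sample the hidden walk conditionally on the observed bag. A coordinate that changed was redrawn. In the persistent walk, a coordinate that stayed at $v$ was redrawn with probability $\theta D_i(v)/(\rho+\theta D_i(v))$. In the single-site walk, if $x_{j+1}=x_j$, then coordinate $i$ was redrawn with probability proportional to $D_i(x_{j,i})$. These choices are conditionally independent. Given them, each draw with outcome $v$ has hidden value

$$(1-\lambda)F_i(v-)+\lambda F_i(v),\tag{1}$$

with a fresh uniform $\lambda\in[0,1]$.

We use instead the empirical distribution functions of the first instances of $O(\eta^{-2}\log(2d))$ separate bags. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], with probability at least $19/20$ they are all uniformly within $\eta$ of the truth. Every $D_i(v)$ is then known within $2\eta$.

Each choice above can therefore be coupled to the exact one with failure probability $O(\eta)$. For the single-site walk, put $S=\sum_iD_i(x_{j,i})$: the choice is needed with probability $S/d$, and its law changes by at most $2d\eta/S$ in total variation. Each value (1) moves by at most $\eta$, so it changes cell with probability at most $2b\eta$. For a suitable inverse polynomial $\eta$, the whole input to the grid algorithm agrees with an exact input with probability at least $19/20$.

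Suppose that algorithm outputs $h$ with loss at most $\epsilon/100$. Draw one uniform $\lambda\in[0,1]^d$. Define $h_\lambda(x)$ by applying the empirical version of (1) to each coordinate of $x$, using $\lambda_i$ in coordinate $i$, and then applying $h$. Each term of the loss evaluates the hypothesis at only one instance, and $Y$ and $f(x_j)$ are determined by the observed bag. Thus, for small enough inverse polynomial $\eta$,

$$\mathbf E_\lambda\,\mathrm{loss}(h_\lambda)\le\mathrm{loss}(h)+4ndb\eta\le\epsilon/40 .$$

By Markov's inequality, the loss is at most $\epsilon/4$ with probability at least $9/10$. One run therefore succeeds with probability at least $7/10$. Make $O(\log(1/\delta))$ runs and select the best hypothesis on fresh bags. □

From now on we work in the grid model and write $\epsilon$ for the desired loss. Put $m=\lceil(n+1)/2\rceil$. The next lemma shows that false positives need only be controlled at one position.

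**LEMMA 2** *For every Boolean $h$, every $j\in[n]$, and $j_0\in\{1,m\}$,*

$$\mathbf E[Yh(x_j)]\le \mathbf E[Yh(x_{j_0})]^{1/2}.$$

**Proof:** Since $\max(j,n+1-j)\ge m$,

$$\mathbf E[Yh(x_j)]=\langle h,u_ju_{n+1-j}\rangle\le\langle h,u_m\rangle .$$

For $j_0=m$, use $\langle h,u_m\rangle^2\le\langle h,u_m^2\rangle\le\langle h,u_mu_{n+1-m}\rangle$. For $j_0=1$, use

$$\langle h,u_m\rangle^2=\langle K^{m-1}(h\psi),\psi\rangle^2\le\langle h\psi,K^{2m-2}(h\psi)\rangle\le\langle h,u_{2m-1}\rangle\le\langle h,u_n\rangle .\qquad\square$$

Fix

$$\gamma=\Big(\frac{\epsilon}{7ns}\Big)^2,\qquad\tau=\gamma^2,\qquad b=\lceil d/\gamma\rceil .$$

The *inner box* of a target rectangle is the union of the grid cells inside it, up to null sets. It omits volume at most $2d/b\le2\gamma$.

A *window* is a random variable $Z$ computed from an unlabelled grid example. It must determine the cell vector $X$ of $x_{j_0}$, for a fixed $j_0\in\{1,m\}$, and it must be efficiently samplable given $X$.

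An *auditor with constant $\Lambda\ge1$* receives examples and a subroutine for a function $g(Z)\in[0,1]$. It outputs a list of functions $p_l(Z)$ with $\mathbf E p_l^2\le1$, which can be evaluated without calling $g$. With any prescribed inverse polynomial failure probability, every inner box $B$ must satisfy

$$\big|\mathbf E[(Y-g)1_B(X)]\big|\le\tau+\Lambda\max_l\big|\mathbf E[(Y-g)p_l]\big|.\tag{2}$$

The maximum over an empty list is zero. Note that (2) always holds for boxes of volume at most $\tau$.

**LEMMA 3** *Given an auditor, one can achieve loss $\epsilon$ with probability $9/10$, in time polynomial in the auditor's time and in $\Lambda,n,d,s,1/\epsilon$.*

**Proof:** Let $\nu=\tau/(3\Lambda)$. Start with $g=0$ and repeat the following steps.

- Let $\bar g(X)=\mathbf E[g\mid X]$. Form $\hat g(X)$ by averaging $g$ over windows sampled given $X$, using a fixed list of fresh random seeds. With $q$ seeds, $\mathbf E\|\hat g-\bar g\|^2\le1/q$, so polynomially many give $\|\hat g-\bar g\|\le\tau$ with high probability. Set $h(X)=1[\hat g(X)\le\gamma]$.
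- Run the auditor. For each $p$ in its list, and for $p=h$, estimate $\mathbf E[(Y-g)p]$ within $\nu$ from fresh bags.
- If some estimate has absolute value at least $2\nu$, replace $g$ by $g\pm\nu p$, with the sign of the estimate, and clip the result to $[0,1]$. Otherwise output $h$.

Each update reduces $\mathbf E(Y-g)^2$ by at least $2\nu^2-\nu^2$. There are thus at most $\nu^{-2}$ updates. The variables being averaged have second moment at most $1$. By Chebyshev's inequality, polynomially many samples make all rounds succeed with probability $9/10$.

Store $g$ as its list of updates. To evaluate the successive functions $h$ at $X$, take them in order. Every window sampled for this purpose has the same $X$, so the earlier values of $h$ can be reused. Evaluation therefore takes polynomial time.

At termination, every tested correlation is at most $3\nu=\tau/\Lambda$ in absolute value. Hence

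$$\mathbf E[Yh]\le\mathbf E[\bar gh]+\tau\le\gamma+2\tau\le3\gamma .$$

For an inner box $B$, we have $Y1_B(X)=0$. So (2) gives $\mathbf E[g1_B]\le2\tau$, and then $\mathbf E[\hat g1_B]\le3\tau$. Since $\hat g\ge0$ everywhere and $\hat g>\gamma$ where $h=0$,

$$\Pr(X\in B,\ h(X)=0)\le3\tau/\gamma=3\gamma .$$

Thus $h$ misses volume at most $5\gamma$ of each target rectangle. By Lemma 2,

$$\mathrm{loss}(h)\le5ns\gamma+n\sqrt{3\gamma}\le7ns\sqrt\gamma=\epsilon .\qquad\square$$

## 4. Solving the auditing problem

### 4.1. Definitions and two lemmas

Let $\Sigma$ be a finite alphabet with the uniform distribution. Let $H_t$ be the space of real functions on $\Sigma^t$. A *chain* of length $L$ is a sequence of subspaces with $V_0=H_0=\mathbf R$ and

$$V_t\subseteq W_t:=V_{t-1}\otimes H_1\subseteq H_t\qquad(1\le t\le L).$$

Call a vector of $W_t$ *discarded* if it is orthogonal to $V_t$. Let $\Pi_t$ and $\Delta_t$ be the orthogonal projections of $H_t$ onto $V_t$ and onto the discarded vectors. Since $\Pi_{t-1}\otimes I=\Pi_t+\Delta_t$, every $F\in H_L$ satisfies

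$$F=\Pi_LF+\sum_{t=1}^L(\Delta_t\otimes I)F.\tag{3}$$

We store an orthonormal basis of $V_t$ by its coefficients in the product basis of $W_t$. Any tensor product of $t$ linear functionals on $H_1$ can then be applied to all basis vectors by recursion on $t$. This takes time polynomial in $t$, $|\Sigma|$ and the dimensions. In particular, we can evaluate a basis vector at a point, after averaging out any chosen coordinates.

A bilinear form $Q$ on $H_t$ is *observable* if two conditions hold. Its Frobenius norm is at most $1$. Also, given stored basis vectors $a,a'$ of $W_t$, we can efficiently sample a variable with mean $Q(a,a')$ and second moment at most $1$. The first condition holds whenever $Q(a,a')=\langle Ma,M'a'\rangle$ for operators $M,M'$ of Hilbert–Schmidt norm at most $1$.

**LEMMA 4** *Let $0<\eta\le1$, and suppose that at most $n$ observable forms are given on each $H_t$, $t\le L$. In time polynomial in $n,L,|\Sigma|,1/\eta$ and the inverse failure probability, one can find a chain with $\dim V_t\le R:=36n/\eta^2$ such that*

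$$|Q(e,e)|\le\eta\|e\|^2$$

*for every given form $Q$ on $H_t$ and every discarded $e\in W_t$.*

**Proof:** Given $V_{t-1}$, stack the matrices of the forms on $W_t$ into one matrix $G$. Then $\|G\|_F\le\sqrt n$. Estimate the entries from fresh samples to obtain $\hat G$ with $\|\hat G-G\|_F\le\eta/2$. This takes polynomial time because $\dim W_t\le R|\Sigma|$.

Build $V_t$ one vector at a time. The power method finds a unit vector $e$, orthogonal to those already chosen, for which $\|\hat Ge\|$ is at least half its maximum over such vectors. Add $e$ if $\|\hat Ge\|\ge\eta/4$, and otherwise stop.

The chosen vectors are orthonormal, so there are at most $16\|\hat G\|_F^2/\eta^2\le R$ of them. A discarded unit vector has $\|\hat Ge\|\le\eta/2$. Hence $|Q(e,e)|\le\|Ge\|\le\eta$. □

The second lemma carries out the extrapolation in the bag size.

**LEMMA 5** *There is an absolute constant $c\in(0,1)$ with the following property. Let $K$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[0,1]$. Let $\|\psi\|\le1$, let $A$ be a linear map of norm at most $1$ into another real Hilbert space, and put $v(r)=AK^r\psi$. Let $\ell\ge1$ and $N\ge8\ell$ be integers. If*

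$$|\langle v(j),v(N-j)\rangle|\le40^{-\ell}\qquad(j=0,\dots,N),$$

*then $\|v(r)\|\le e^{-c\ell}$ for every integer $r\in[N/2,2N]$.*

**Proof:** Complexify the spaces, and extend $\langle\cdot,\cdot\rangle$ bilinearly. For $\operatorname{Re}z>0$, define $K^z$ by the spectral theorem, with $0^z=0$. On this half-plane $v(z)=AK^z\psi$ is analytic, $\|v(z)\|\le1$, and $v(\bar z)=\overline{v(z)}$. Therefore

$$\Phi(\zeta)=\Big\langle v\big(\tfrac N2(1+\zeta)\big),\,v\big(\tfrac N2(1-\zeta)\big)\Big\rangle$$

is analytic and bounded by $1$ in the unit disc. For real $y$,

$$\Phi(iy)=\big\|v\big(\tfrac N2(1+iy)\big)\big\|^2.\tag{4}$$

We first show that $\Phi$ is small near $0$. By hypothesis, $|\Phi|\le40^{-\ell}$ at the interior grid points $2j/N-1$. Their spacing is $2/N\le1/(4\ell)$. So we can choose $\ell$ of them in $[-1/8,1/8]$ that form an arithmetic progression with difference $w\in[1/(8\ell),1/(4\ell)]$.

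Let $p$ be the polynomial of degree less than $\ell$ that interpolates $\Phi$ at these nodes, and let $|\zeta|\le1/8$. The point $\zeta$ is within $1/4$ of every node. Lagrange's formula gives

$$|p(\zeta)|\le40^{-\ell}\sum_{i=1}^{\ell}\frac{(4w)^{-(\ell-1)}}{(i-1)!\,(\ell-i)!}\le40^{-\ell}\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le\Big(\frac e{10}\Big)^{\ell}.$$

Hermite's contour formula for the remainder, on circles of radius tending to $1$, gives

$$|\Phi(\zeta)-p(\zeta)|\le\frac{(1/4)^\ell}{(7/8)^{\ell+1}}=\frac87\Big(\frac27\Big)^\ell .$$

Since $e/10<2/7$, we obtain $|\Phi(\zeta)|\le3(2/7)^\ell\le(6/7)^\ell$. By (4), $\|v(\frac N2(1+\zeta))\|\le(6/7)^{\ell/2}$ on the segment $\Gamma=[-i/8,i/8]$.

Now let $\Omega$ be the disc with center $2$ and radius $5/2$. It contains $\Gamma$ and $[0,3]$, and its closure lies in $\operatorname{Re}\zeta>-1$. Let $\omega$ be the function, continuous on $\overline\Omega$ and harmonic on $\Omega\setminus\Gamma$, that equals $1$ on $\Gamma$ and $0$ on $\partial\Omega$. Its minimum $\omega_0$ over $[0,3]$ is a positive absolute constant.

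For a real unit vector $a$, the function $\log|\langle v(\frac N2(1+\zeta)),a\rangle|$ is subharmonic, or identically $-\infty$. It is at most $0$ on $\partial\Omega$, and at most $\frac\ell2\log\frac67$ on $\Gamma$. By the maximum principle, it is at most $\omega(\zeta)\frac\ell2\log\frac67$ throughout $\Omega$. (This is the two-constants theorem [17].) Take $\zeta=2r/N-1\in[0,3]$ and maximize over $a$. This proves the lemma with $c=\frac{\omega_0}2\ln\frac76$. □

### 4.2. The persistent walk

**LEMMA 6** *Fix $\rho\in(0,1)$. If $n\ge C\log(2ds/\epsilon)$ for a sufficiently large $C=C(\rho)$, then the $\rho$-persistent walk has an auditor whose time and constant are polynomial in $n,d,s,1/\epsilon$.*

**Proof:** Let the window $Z=X$ be the cell vector of $x_1$. Then $\mathbf E[(Y-g)p]=\langle u_n-g,p\rangle$ for every test $p$. Take $\Sigma=[b]$ and $L=d$, so that $H_t$ consists of the step functions of the first $t$ coordinates. Set

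$$\kappa=\min(\rho,\theta),\quad\Lambda_0=\tau^{-1/(2\kappa^2)},\quad\ell=\Big\lceil\frac1c\ln\frac{2d\Lambda_0}{\tau}\Big\rceil,\quad\eta=40^{-\ell},\quad\xi=e^{-c\ell}.$$

We have $\ell=O_\rho(\log(2nds/\epsilon))$. So $1/\eta$ is polynomial, and $n-2\ge8\ell$ if $C$ is large enough.

*The forms.* Let $U$ contain each coordinate independently with probability $\theta$, and let $z$ be uniform on $[0,1]^d$. For $\varphi\in L^2([0,1]^d)$ and $a\in H_t$, define

$$(M_\varphi a)(U,z)=\int\varphi(x_U,z_{U^c})\,a(x)\,dx=P_{U^c}(\varphi\,P_Ua)(z).$$

Apply Bessel's inequality for each $(U,z)$ and average. This shows that $M_\varphi$ has Hilbert–Schmidt norm at most $\|\varphi\|$. In particular, the linear map $\varphi\mapsto M_\varphi a$ has norm at most $\|a\|$.

For $1\le j<n$, we claim that

$$Q_j(a,a'):=\langle M_{u_j}a,M_{u_{n-j}}a'\rangle=\mathbf E\big[Y\cdot(P_{U_j}a)(x_j)\cdot(P_{U_j}a')(x_{j+1})\big].\tag{5}$$

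Indeed, given $(x_j,U_j,x_{j+1})$, the mean of $Y$ is $u_j(x_j)u_{n-j}(x_{j+1})$. Given $U_j$ and the shared coordinates, the remaining coordinates of $x_j$ and $x_{j+1}$ are independent and uniform. This proves (5). The same independence bounds the second moment of the variable in (5) by $\|a\|^2\|a'\|^2$. Hence $Q_j$ is observable.

The form $Q_0(a,a')=\langle M_ga,M_ga'\rangle$ is also observable. To sample it, simulate one step $(x,U,x')$ of the walk and use $g(x)g(x')$ in place of $Y$.

Apply Lemma 4 to these $n$ forms. For a discarded unit vector $e$, put $v(r)=M_{K^r\psi}\,e$ and $N=n-2$. Then $\langle v(j),v(N-j)\rangle=Q_{j+1}(e,e)$ for $0\le j\le N$. Lemma 5 with $r=n-1$ gives $\|M_{u_n}e\|\le\xi$. Also $\|M_ge\|\le\sqrt\eta\le\xi$. Thus every discarded $e$ satisfies

$$\|M_{u_n-g}\,e\|\le2\xi\|e\|.\tag{6}$$

*The tests.* Let $T_\lambda=\mathbf E_SP_S$, where $S$ contains each coordinate independently with probability $\lambda$. This operator is a contraction, and it acts separately on each coordinate. The auditor outputs $p_l=T_\theta a_l$, where the $a_l$ form the stored basis of $V_d$. These functions can be evaluated efficiently.

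Suppose $a$ depends only on the first $t$ coordinates and $a'$ only on the others. The corresponding parts of $U$ are independent, so

$$\langle\varphi,(T_\theta a)(T_\rho a')\rangle=\mathbf E_U\langle\varphi,(P_Ua)(P_{U^c}a')\rangle=\mathbf E_{U,z}\big[(M_\varphi a)(U,z)\,(P_{U^c}a')(z)\big].$$

By the Cauchy–Schwarz inequality,

$$|\langle\varphi,(T_\theta a)(T_\rho a')\rangle|\le\|M_\varphi a\|\,\|a'\|.\tag{7}$$

Let $B=\prod_iB_i$ be an inner box of volume greater than $\tau$, and let $\mu_i$ be the length of $B_i$. Define

$$\alpha_i=\mu_i+\frac{1_{B_i}-\mu_i}{\theta},\qquad\beta_i=\mu_i+\frac{1_{B_i}-\mu_i}{\rho}.$$

Then $T_\theta\alpha_i=T_\rho\beta_i=1_{B_i}$. Both $\|\alpha_i\|^2$ and $\|\beta_i\|^2$ are at most

$$1+(1-\mu_i)/\kappa^2\le e^{(1-\mu_i)/\kappa^2}\le\mu_i^{-1/\kappa^2}.$$

Consequently, for every $t$,

$$\prod_{i\le t}\|\alpha_i\|\prod_{i>t}\|\beta_i\|\le\Lambda_0.\tag{8}$$

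Put $\alpha=\alpha_1\otimes\cdots\otimes\alpha_d$ and $e_t=\Delta_t(\alpha_1\otimes\cdots\otimes\alpha_t)$. Expanding $\alpha$ by (3) and applying $T_\theta$ gives

$$1_B=T_\theta\Pi_d\alpha+\sum_{t=1}^d(T_\theta e_t)\,T_\rho(\beta_{t+1}\otimes\cdots\otimes\beta_d).$$

The first term is a combination of the $p_l$ whose coefficients have absolute sum at most $\Lambda_0\sqrt R$. By (6), (7) and (8), each of the other terms has inner product at most $2\xi\Lambda_0$ with $u_n-g$, in absolute value. Since $2d\xi\Lambda_0\le\tau$, inequality (2) holds with $\Lambda=\Lambda_0\sqrt R$. □

### 4.3. The single-site walk

A single step now redraws too few coordinates for the preceding argument. We build the chain along time instead.

**LEMMA 7** *Suppose that every target rectangle either constrains at most $k$ coordinates or has volume at most $\tau$. If $n\ge Cd\log(2ds/\epsilon)$ for a sufficiently large absolute constant $C$, then the single-site walk has an auditor whose time and constant are polynomial in $2^k,n,d,s,1/\epsilon$.*

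**Proof:** We may assume $k\le d$. Set

$$L=\Big\lceil d\ln\frac{2d}\tau\Big\rceil,\quad\ell=\Big\lceil\frac1c\ln\frac{2^{k+2}L}{\tau}\Big\rceil,\quad\eta=40^{-\ell},\quad\xi=e^{-c\ell}.$$

Then $1/\eta$ is polynomial in the stated parameters. Both $L$ and $\ell$ are $O(d\log(2nds/\epsilon))$, so $n-1\ge\max(4L,16\ell)$ if $C$ is large enough.

The *symbol* of a step consists of the redrawn coordinate and the cell of its new value. It is uniform on $\Sigma=[d]\times[b]$ and independent of the past. Let $\sigma_t$ be the symbol of the step from $x_{m-t}$ to $x_{m-t+1}$, so that the most recent symbol is listed first.

The window $Z$ consists of $\sigma_1,\dots,\sigma_L$ and the cell vector of $x_{m-L}$. It determines the cell vector $X$ of $x_m$. It can be sampled given $X$ by running the walk backward.

*The forms.* Fix $t\in[L]$. For a walk $y_0,\dots,y_t$, let $\sigma$ list its $t$ symbols, most recent first. For $a\in H_t$, define

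$$(M_\varphi a)(x)=\mathbf E\big[\psi(y_0)\cdots\psi(y_{t-1})\,\varphi(y_t)\,a(\sigma)\ \big|\ y_0=x\big].$$

Given $y_0$, the list $\sigma$ is uniform on $\Sigma^t$. Bessel's inequality and stationarity therefore bound the Hilbert–Schmidt norm of $M_\varphi$ by $\|\varphi\|$.

Put $N=n-1-2t$. For $0\le r\le N$, read the bag outward in both directions from $x_{r+t+1}$. Let $\sigma^-$ and $\sigma^+$ be the symbol lists of the first $t$ steps of the backward and forward walks. Both lists are visible to the learner. The two walks are conditionally independent and $\psi^2=\psi$, so

$$\mathbf E[Y\,a(\sigma^-)\,a'(\sigma^+)]=\langle M_{K^r\psi}\,a,\ M_{K^{N-r}\psi}\,a'\rangle .$$

These forms are observable, since $\sigma^-$ and $\sigma^+$ are independent and uniform.

Next, let $Z_{>t}$ be the window without $\sigma_1,\dots,\sigma_t$, and put

$$Ga=\mathbf E[g(Z)\,a(\sigma_1,\dots,\sigma_t)\mid Z_{>t}].$$

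By Bessel's inequality, $G$ has Hilbert–Schmidt norm at most $1$. The form $\langle Ga,Ga'\rangle$ is observable, using two independent simulated continuations of $Z_{>t}$.

Apply Lemma 4 to these forms, of which there are $N+2\le n$ for each $t$. We have $N\ge(n-1)/2\ge8\ell$, and $n-m=\lfloor(n-1)/2\rfloor$ lies in $[N/2,2N]$. So Lemma 5 gives $\|M_{K^{n-m}\psi}\,e\|\le\xi\|e\|$ for every discarded $e\in W_t$. Also $\|Ge\|\le\sqrt\eta\,\|e\|\le\xi\|e\|$.

Let $q$ be any function of $\sigma_{t+1},\dots,\sigma_L$ with $|q|\le1$. Given the history up to $x_{m-t}$, the mean of $e(\sigma_1,\dots,\sigma_t)\prod_{j\ge m-t}\psi(x_j)$ is $(M_{K^{n-m}\psi}\,e)(x_{m-t})$. That history determines $q$ and the other factors of $Y$. Hence $|\mathbf E[Yeq]|\le\xi\|e\|$. Similarly $|\mathbf E[geq]|\le\|Ge\|$. Thus

$$|\mathbf E[(Y-g)\,e\,q]|\le2\xi\|e\|.\tag{9}$$

*The tests.* The auditor outputs the stored basis of $V_L$. Let $B=\prod_iB_i$ be an inner box of volume greater than $\tau$. It constrains a set $I$ of at most $k$ coordinates.

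Let $F\in H_L$ indicate that every $i\in I$ is redrawn in the window, and that its most recent value lies in $B_i$. Then $F=1_B(X)$ unless some coordinate is never redrawn. That event has probability at most $de^{-L/d}\le\tau/2$.

For every $t$, we can write

$$F=\sum_{J\subseteq I}F_J(\sigma_1,\dots,\sigma_t)\,q_J(\sigma_{t+1},\dots,\sigma_L).$$

Here $F_J$ indicates that $J$ is exactly the set of coordinates of $I$ occurring in $\sigma_1,\dots,\sigma_t$, and that the most recent value of each $i\in J$ lies in $B_i$. The function $q_J$ indicates that each $i\in I\setminus J$ occurs among the remaining symbols, and that its most recent value among them lies in $B_i$.

It follows that $(\Delta_t\otimes I)F=\sum_J(\Delta_tF_J)\,q_J$, where $\|\Delta_tF_J\|\le1$. By (3) and (9),

$$|\mathbf E[(Y-g)1_B(X)]|\le\frac\tau2+2^{k+1}L\xi+\sqrt R\,\max_l|\mathbf E[(Y-g)p_l]|.$$

Since $2^{k+1}L\xi\le\tau/2$, this is (2) with $\Lambda=\sqrt R$. □

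Theorem 2(a) now follows from Lemmas 1 and 3. For part (b), take $k=\lceil\log_2(1/\tau)\rceil$. Under the uniform distribution, a term on more than $k$ variables has probability at most $\tau$, and $2^k$ is polynomial in $n,s,1/\epsilon$.

## 5. Independent instances

**Proof of Theorem 3:** Let $F$ be an $s$-term DNF on $\{0,1\}^d$. Add an independent coordinate $y$, uniform on $[n]$, and put $f(x,y)=F(x)\wedge[y=1]$. This is a union of $s$ rectangles under a product distribution. Any $n$ independent labelled examples of $F$ yield a labelled bag for $f$. Run the assumed algorithm to obtain $h$ with error at most $\epsilon$ on bags.

With probability $(1-1/n)^{n-1}\ge1/3$, exactly one instance of a bag has $y=1$. The label of such a bag is the value of $F$ on that instance. Conditioned on this event, $\mathrm{OR}_h$ has error at most $3\epsilon$.

To predict $F(x)$, place $(x,1)$ at a random position, fill the other positions with random instances having $y\ne1$, and evaluate $\mathrm{OR}_h$. For uniform $x$, the error is at most $3\epsilon$. Trying several settings of the random choices on fresh examples gives a deterministic hypothesis with error $O(\epsilon)$. □

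## References

1. A. Atıcı and R.A. Servedio. Learning unions of ω(1)-dimensional rectangles. *Theoretical Computer Science*, 405(3):209–222, 2008.
2. P. Auer, P.M. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudo-random sets. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 1997.
3. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of the 26th ACM Symposium on Theory of Computing*, 1994.
5. A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30(1):23–29, 1998.
6. N.H. Bshouty, E. Mossel, R. O'Donnell, and R.A. Servedio. Learning DNF from random walks. *Journal of Computer and System Sciences*, 71(3):250–265, 2005.
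7. T.G. Dietterich, R.H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1–2):31–71, 1997.
8. V. Feldman. Learning DNF expressions from Fourier spectrum. *Conference on Learning Theory*, 2012.
9. S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *Conference on Learning Theory*, 2019.
10. P. Gopalan, L. Hu, M.P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *Innovations in Theoretical Computer Science*, 2023.
11. J.C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.
12. A.T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *Journal of Computer and System Sciences*, 78(5):1481–1495, 2012.
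13. E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.
14. P.M. Long and L. Tan. PAC learning axis-aligned rectangles with respect to product distributions from multiple-instance examples. *Machine Learning*, 30(1):7–21, 1998.
15. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.
16. I.V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.
17. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
18. S. Roch. On learning thresholds of parities and unions of rectangles in random walk models. arXiv:cs/0605048, 2006.
19. S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012.
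20. L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*, 2009.
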